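# An elementary convergence proof for online learning of the Fiedler vector under non-degenerate sampling

Claude

*Autonomous unpublished manuscript*

**Abstract—** Abdullah, Hayel, Reiffers-Masson and Chonavel state that a Rayleigh quotient iteration, driven by a state-dependent random walk, converges to the Fiedler vector of a connected graph with simple Fiedler value. We replace their argument by a short computation that makes the iteration linear. Under their assumptions, the iterates either converge to the Fiedler vector, up to sign, or become orthogonal to it. A four-node example shows that the second outcome can have positive probability, so the theorem is false as printed. We prove almost sure convergence, on every such graph and from every initial point, under one extra condition: the transition matrix $\pi$ is continuous in the iterate and $\pi^T\pi$ is irreducible. Their three samplers meet this condition whenever they meet the original assumptions.

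## I. Introduction

The Fiedler vector describes how a network splits into weakly connected parts. When the network can only be explored by a random walk, this vector must be learned from one row of the Laplacian at a time [RCH21]. In [AHRC23] the walk may adapt to the current estimate, and Theorem 1 of that paper asserts convergence for every exploration scheme satisfying three conditions. Its proof follows [Sha21]: it passes to a chart of the sphere, controls three noise terms there, and compares the interpolated iterates with the Rayleigh quotient flow. However, every eigenvector is a rest point of this flow, and the proof does not exclude the wrong ones.

Related results do not directly supply the missing step. Riemannian schemes with Markov noise are treated in [DJM+20], but the conclusion is approximate stationarity. The analysis of Oja's algorithm in [KS23] concerns a chain that does not depend on the iterate. The non-convergence theorems of [Pem90], [BD96] and [RT23], the last of which corrects [BD96], require noise in an unstable direction. This can fail here. On the complete graph with four nodes and the edge $\{1,3\}$ removed, the only unstable direction at the eigenvector $e_2-e_4$ is $e_1-e_3$, and the noise along it vanishes. The recent work [QMMZ26] needs no such excitation, but assumes exogenous sampling and an initial point with a density.

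*Contributions:* Two short steps replace the whole argument of [AHRC23] and reduce convergence to the non-vanishing of one real random variable. Three further steps settle the point that argument omits. We use no chart, no ODE approximation theorem, no stable manifold and no trap-avoidance theorem. The last three steps need an extra condition on the sampler. Some such condition is unavoidable, since we disprove the statement as printed.

Several ideas are borrowed. The Poisson correction is classical [BMP90] and is also used in [AHRC23]. Undoing the normalization is customary for Oja's algorithm [OK85], [KS23]. Part (a) of our theorem is a lock-in estimate in the sense of [KB21]. Viewing a trap as a martingale series taking a prescribed value comes from [LW83] and [BD96], and concluding from a uniform escape probability comes from [Pem90].

Section II fixes the notation and Section III proves the theorem. Section IV checks the three samplers, Section V gives the counterexample, and Section VI concludes.

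## II. Model

Let $G$ be a connected, undirected, unweighted graph on $V=\{1,\dots,n\}$. As in [AHRC23], its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2<\lambda_3\le\dots\le\lambda_n$.

### A. Space reduction

Let the columns of $Q\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbb 1^\perp$. The matrix $S=Q^TLQ$ has eigenvalues $\lambda_2,\dots,\lambda_n$. Let $w_2$ be a unit eigenvector for $\lambda_2$. Then $Qw_2$ is the Fiedler vector, which is defined only up to sign. The vectors $p_i=Q^Te_i$ satisfy

$$\sum_i p_ip_i^T=I,\qquad \langle p_i,p_j\rangle=1_{i=j}-\tfrac1n. \tag{1}$$

Observing row $i$ of $L$ gives the matrix $S_i=Q^Te_ie_i^TLQ=p_ip_i^TS$.

### B. Rayleigh quotient

For $x$ in the unit sphere $U$ of $\mathbb R^{n-1}$, put $r(x)=\langle x,Sx\rangle$, $h(x)=r(x)x-Sx$ and

$$H(x,i)=\langle x,S_ix\rangle x-S_ix=-\langle p_i,Sx\rangle\big(p_i-\langle p_i,x\rangle x\big). \tag{2}$$

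Thus $H(x,i)\perp x$ and $\sum_iH(x,i)=h(x)$.

## III. Stochastic approximation based algorithm

An exploration scheme is a family $(\pi_x)_{x\in U}$ of transition matrices on $V$, with stationary laws $\Gamma_x$. Put $H_1(x,i)=H(x,i)/\Gamma_x(i)$. Starting from any $(x_1,Y_1)\in U\times V$, the algorithm is

$$x_{k+1}=\frac{x_k+\epsilon_kH_1(x_k,Y_k)}{|x_k+\epsilon_kH_1(x_k,Y_k)|},\qquad \mathbb P_k(Y_{k+1}=j)=\pi_{x_k}(Y_k,j). \tag{3}$$

Here $\mathbb P_k$ and $\mathbb E_k$ denote conditioning on $\mathcal F_k=\sigma(x_1,Y_1,\dots,Y_k)$. The conditions of [AHRC23] are the following.

1) **Step-size:** $\epsilon_k=1/k$.

2) **Stationary distribution:** each $\pi_x$ is irreducible and aperiodic.

3) **Poisson equation:** there are vectors $v_x(i)$, bounded and Lipschitz in $x$, such that $v_x(i)-(\pi_xv_x)(i)=H_1(x,i)-h(x)$.

The extra condition is used only in part (b) below.

4) **Non-degeneracy:** $x\mapsto\pi_x$ is continuous, and each matrix $\pi_x^T\pi_x$ is irreducible.

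**Theorem 1.** *Assume Conditions 1–3. Let $a_k=\langle x_k,w_2\rangle$, and let $\Omega_*$ be the event that $x_k$ converges to $w_2$ or to $-w_2$.*

*(a) There is a constant $C$ such that $Ka_K^2\,\mathbb P_K(\Omega_*^c)\le C$ for all $K$. Almost surely, either $\Omega_*$ occurs or $\sup_k\sqrt k\,|a_k|<\infty$.*

*(b) If Condition 4 also holds, then $\mathbb P(\Omega_*)=1$ for every initial point.*

Besides Kronecker's lemma and the convergence of $L^2$-bounded martingales, we use four classical facts. Part (a) needs only the first.

- *Lévy's law:* $\mathbb P_K(A)\to1_A$ a.s., for $A\in\sigma(\bigcup_k\mathcal F_k)$.
- *Burkholder's inequality,* combined with Minkowski's: $\|\sum X_m\|_4^2\le C\sum\|X_m\|_4^2$ for martingale differences $X_m$ in Euclidean space.
- *Paley–Zygmund inequality:* $\mathbb P(|Z|\ge\frac12\|Z\|_2)\ge\frac9{16}\|Z\|_2^4/\|Z\|_4^4$.
- *Law of the iterated logarithm* [Sto70], [Fre75], in a weak form: if $X_m$ are uniformly bounded real martingale differences, then $|X_1+\dots+X_m|/\sqrt m$ is a.s. unbounded on the event that their conditional variances have a positive lower limit.

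*Proof:* The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the graph and the exploration scheme.

**(Step 1) Removing the Markov noise.** Put

$$\tilde x_k=x_k+\epsilon_kv_{x_k}(Y_k),\qquad D_{k+1}=v_{x_k}(Y_{k+1})-(\pi_{x_k}v_{x_k})(Y_k).$$

The $D_k$ are bounded martingale differences. By Condition 3, $H_1$ is bounded and

$$H_1(x_k,Y_k)=h(x_k)+D_{k+1}+v_{x_k}(Y_k)-v_{x_k}(Y_{k+1}).$$

Since $H_1(x,i)\perp x$, the denominator in (3) is $1+O(\epsilon_k^2)$. Since $v$ is Lipschitz, $\epsilon_kv_{x_k}(Y_{k+1})=\epsilon_{k+1}v_{x_{k+1}}(Y_{k+1})+O(\epsilon_k^2)$. Hence

$$\tilde x_{k+1}=\tilde x_k+\epsilon_kh(x_k)+\epsilon_kD_{k+1}+O(\epsilon_k^2). \tag{4}$$

**(Step 2) Undoing the normalization.** Let $N=S-\lambda_2I$ and $\mu_k=r(x_k)-\lambda_2\in[0,\lambda_n]$. As $h(x_k)=(\mu_kI-N)x_k$, equation (4) reads

$$\tilde x_{k+1}=(1+\epsilon_k\mu_k)(I-\epsilon_kN)\tilde x_k+\epsilon_kD_{k+1}+O(\epsilon_k^2).$$

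The drift is nonlinear only through a scalar factor, which we divide out. Fix $K>\lambda_n$ and set, for $k\ge t\ge K$,

$$\beta_k=\prod_{u=K}^{k-1}(1+\epsilon_u\mu_u)^{-1},\qquad\Phi_{t,k}=\prod_{u=t}^{k-1}(I-\epsilon_uN).$$

Then $\beta_{k+1}\in(0,1]$ is $\mathcal F_k$-measurable, the $\Phi_{t,k}$ are deterministic contractions, and

$$\beta_k\tilde x_k=\Phi_{K,k}\tilde x_K+\sum_{t=K}^{k-1}\Phi_{t+1,k}\,\xi_t,\qquad\xi_t=\epsilon_t\beta_{t+1}D_{t+1}+O(\epsilon_t^2). \tag{5}$$

The series $\sum\xi_t$ converges a.s., because $\sum\epsilon_t^2<\infty$. Read (5) in an orthonormal eigenbasis of $N$. On $w_2$, each $\Phi_{t,k}$ is the identity. For an eigenvalue $\nu>0$, the product $\prod_{u=K}^{k-1}(1-\nu/u)$ decreases to $0$, so that coordinate tends to $0$ by Kronecker's lemma. Therefore, almost surely,

$$\beta_kx_k\to\ell\,w_2,\qquad\ell=a_K+M+O(1/K),\qquad M=\sum_{t\ge K}\epsilon_t\beta_{t+1}\langle D_{t+1},w_2\rangle. \tag{6}$$

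Since $|x_k|=1$, **the event $\Omega_*$ occurs whenever $\ell\ne0$.** Consequently

$$a_K^2\,\mathbb P_K(\Omega_*^c)\le a_K^2\,\mathbb P_K(\ell=0)\le\mathbb E_K(\ell-a_K)^2\le C/K.$$

The resulting bound is trivial for $K\le\lambda_n$. By Lévy's law, $\mathbb P_K(\Omega_*^c)\to1$ a.s. on $\Omega_*^c$, so $Ka_K^2$ is bounded there. This proves (a).

**(Step 3) Size of the noise.** From now on assume Condition 4. For $|w|\le1$, define two seminorms of $x$:

$$\rho_w(x)=\Big(\sum_i\langle p_i,w\rangle^2\langle p_i,Sx\rangle^2\Big)^{1/2},\qquad\delta_w(x)=|\langle x,w\rangle|+|\langle x,Sw\rangle|.$$

We claim that, for $k$ beyond a deterministic threshold,

$$|\langle D_{k+1},w\rangle|\le C\rho_w(x_k)+C\delta_w(x_k), \tag{7}$$

$$\mathbb E_k\sum_{t=k}^{k+n-1}\langle D_{t+1},w\rangle^2\ge c\rho_w(x_k)^2-C\delta_w(x_k)^2-Ck^{-2}. \tag{8}$$

For $g:V\to\mathbb R$, let $\sigma_{x,i}(g)$ be its standard deviation under $\pi_x(i,\cdot)$. The three seminorms

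$$\operatorname{osc}g=\max g-\min g,\qquad|g-\pi_xg|,\qquad\max_i\sigma_{x,i}(g)$$

vanish exactly on constants. For the second, this follows from the irreducibility of $\pi_x$. If the third vanishes, then $g(j)=g(j')$ whenever $(\pi_x^T\pi_x)(j,j')>0$, and Condition 4 applies. By continuity and compactness, the three are equivalent uniformly in $x$, and also $\Gamma_x(i)\ge c$.

Take $g_x=\langle v_x,w\rangle$. By Condition 3 and (2),

$$(g_x-\pi_xg_x)(i)=-\langle p_i,w\rangle\langle p_i,Sx\rangle/\Gamma_x(i)+O(\delta_w(x)).$$

Hence $c\rho_w(x)-C\delta_w(x)\le\operatorname{osc}g_x\le C\rho_w(x)+C\delta_w(x)$. This gives (7), since $|\langle D_{k+1},w\rangle|\le\operatorname{osc}g_{x_k}$.

For (8), choose $i$ with $\sigma_{x_k,i}(g_{x_k})\ge c\operatorname{osc}g_{x_k}$. By irreducibility and compactness, there is a path from $Y_k$ to $i$, of length $m<n$, whose steps have $\pi_{x_k}$-probability at least $c$. For $k\le t\le k+m$ we have, uniformly, $\pi_{x_t}=\pi_{x_k}+o(1)$ and $g_{x_t}=g_{x_k}+O(1/k)$. So for large $k$ and $t=k+m$, we get $\mathbb P_k(Y_t=i)\ge c$. On that event,

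$$\mathbb E_t\langle D_{t+1},w\rangle^2=\sigma_{x_t,i}(g_{x_t})^2\ge(c-o(1))(\operatorname{osc}g_{x_k})^2-Ck^{-2}.$$

This proves (8).

**(Step 4) The component that feeds the noise is not too small.** Let $J=\{i:\langle p_i,w_2\rangle\ne0\}$ be the support of the Fiedler vector, and let

$$W=\operatorname{span}\{S^mp_i:\ m\ge0,\ i\in J\},\qquad s_k=|P_Wx_k|,$$

where $P_W$ is the orthogonal projection onto $W$. It commutes with $S$, and $w_2\in W$ by (1). Moreover, $\rho_{w_2}(x)=\rho_{w_2}(P_Wx)$, and $\delta_w(x)\le C|P_Wx|$ for $w\in W$ with $|w|\le1$. We claim that

$$\limsup_k\sqrt k\,s_k=\infty\quad\text{a.s.} \tag{9}$$

(If the Fiedler vector has no zero entry, then $s_k=1$ and this is immediate.)

Take $w=p_j$ with $j\in J$. By (1), $|\langle p_i,w\rangle|\ge1/n$ for every $i$, so $\rho_w(x)\ge|Sx|/n\ge\lambda_2/n$ on $U$. Multiplying (4) by $k$ and summing by parts gives

$$\sum_{t=1}^kD_{t+1}=kx_{k+1}-\sum_{t=1}^k\big(x_t+h(x_t)\big)+O(1+\log k).$$

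On the event that $\sqrt k\,s_k$ is bounded, $k^{-1/2}\sum_{t\le k}\langle D_{t+1},w\rangle$ is therefore bounded. Group the terms of this martingale into consecutive blocks of length $n$. On the same event, (8) shows that the conditional variances of the blocks have a positive lower limit. By the law of the iterated logarithm, the event is null. This proves (9).

**(Step 5) The limit is nonzero with probability bounded below.** We find constants $B\ge1$ and $\eta>0$ such that, for large $K$,

$$\sqrt K\,s_K\ge B\quad\Longrightarrow\quad\mathbb P_K(\Omega_*)\ge\eta. \tag{10}$$

Then (9) and Lévy's law give $1_{\Omega_*}\ge\eta$ a.s., which is (b).

Suppose $\sqrt K s_K\ge B$. By (a) we may assume $a_K^2\le C/K$, since otherwise $\mathbb P_K(\Omega_*)\ge\frac12$. Write $\rho=\rho_{w_2}$, and take $L^p$ norms under $\mathbb P_K$. By (5) and Burkholder's inequality,

$$\beta_kx_k=\Phi_{K,k}x_K+\zeta_k,\qquad\|\zeta_k\|_4\le C/\sqrt K\qquad(k\ge K). \tag{11}$$

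By (7), $\beta_{t+1}|\langle D_{t+1},w_2\rangle|\le C\beta_ts_t\le C(s_K+|\zeta_t|)$. A second use of Burkholder's inequality gives

$$\|M\|_4\le Cs_K/\sqrt K. \tag{12}$$

For the matching lower bound, note that $c\le\beta_k\le1$ when $K\le k\le3K+1$. For these $k$, (11) gives

$$\mathbb E_K\,\delta_{w_2}(x_k)^2\le C/K,\qquad\mathbb E_K\,\rho(x_k)^2\ge\tfrac12\rho(\Phi_{K,k}x_K)^2-C/K.$$

Sum (8) over $K\le k\le2K$. Each $t$ is counted at most $n$ times, so

$$K\|M\|_2^2\ \ge\ \frac cK\sum_{t=K}^{3K}\mathbb E_K\langle D_{t+1},w_2\rangle^2\ \ge\ c\,q_K(P_Wx_K)-\frac CK, \tag{13}$$

where $q_K(x)=K^{-1}\sum_{k=K}^{2K}\rho(\Phi_{K,k}x)^2$.

Since $\Phi_{K,k}=(k/K)^{-N}+O(1/K)$, the quadratic forms $q_K$ converge to $q(x)=\int_1^2\rho(\theta^{-N}x)^2d\theta$. This form is positive definite on $W$. Indeed, if $x\in W$ and $q(x)=0$, then $\langle\theta^{-N}p_i,Sx\rangle=0$ for all $i\in J$ and $\theta\in[1,2]$. Differentiating repeatedly in $\log\theta$ gives $Sx\perp N^mp_i$ for all $m$. These vectors span $W$, which contains $Sx$, so $Sx=0$ and $x=0$.

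Thus $q_K(P_Wx_K)\ge cs_K^2$ for large $K$. If $B$ is large, (13) yields $\|M\|_2\ge cs_K/\sqrt K$, with $c$ independent of $B$. Put $Z=a_K+M$. As $M$ is centered, $\|Z\|_2^2=a_K^2+\|M\|_2^2$. With (12), this gives

$$\|Z\|_4\le|a_K|+\|M\|_4\le C\|Z\|_2,\qquad\|Z\|_2\ge cB/K.$$

By the Paley–Zygmund inequality, $|Z|\ge cB/(2K)$ with $\mathbb P_K$-probability bounded below. For $B$ large this exceeds the $O(1/K)$ term in (6), so $\ell\ne0$. This proves (10). ■

## IV. Sampling methods

Under Condition 2, two observations make the other conditions easy to check.

First, if $x\mapsto\pi_x$ is Lipschitz, then Condition 3 holds. Take

$$v_x=(I-\pi_x+\mathbb 1\Gamma_x)^{-1}\big(H_1(x,\cdot)-h(x)\big).$$

This is a rational function of $x$ and $\pi_x$ whose denominators do not vanish on the compact set $U$.

Second, if $\pi_x(i,j)>0$ implies $\pi_x(j,i)>0$, then $\pi_x^T\pi_x$ is irreducible. Its positive entries occupy the same positions as those of $\pi_x^2$, which is irreducible because $\pi_x$ is irreducible and aperiodic.

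The samplers of [AHRC23] move from $i$ to a neighbor $j$ with the following probabilities, and otherwise stay at $i$.

| Sampler | $\pi_x(i,j)$ | $\Gamma_x(i)$ proportional to |
|---|---|---|
| Uncontrolled | $1/\deg i$ | $\deg i$ |
| Metropolis–Hastings | $1/\max(\deg i,\deg j)$ | $1$ |
| Gibbs | $e^{-[\Psi(j,x)-\Psi(i,x)]_+}/\deg i$ | $e^{-\Psi(i,x)}\deg i$ |

Here $\Psi(i,x)=-(\deg i)^{-1}\sum_{j\sim i}((Qx)_i-(Qx)_j)^2$. All three kernels are Lipschitz in $x$ and use every edge in both directions. Theorem 1(b) therefore applies to each of them as soon as it is aperiodic for every $x$. This is already part of Condition 2, and it is automatic when $G$ is not bipartite.

## V. A counterexample without non-degeneracy

**Proposition 2.** *There are a four-node graph, a smooth exploration scheme along its edges satisfying Conditions 1–3, and an initial point with $a_1\ne0$, such that $x_k$ converges with positive probability to an eigenvector for $\lambda_3$.*

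*Proof:* Take the triangle $\{1,2,3\}$ with node $4$ attached to node $3$. Its spectrum is $0,1,3,4$, and its Fiedler vector is proportional to $(1,1,0,-2)$. Identify $x$ with $z=Qx$, so that $H(z,i)=-(Lz)_i(e_i-\frac14\mathbb 1-z_iz)$. For $0\le t<\frac12$, put

$$z(t)=\frac{(1-t,\,-1-t,\,t,\,t)}{\sqrt{2+4t^2}},\qquad\varphi(t)=\frac{(3+2t)(1-2t)}{4(1+2t^2)}.$$

Then $Lz(0)=3z(0)$. Consider an update at node $i$, with $\alpha=\epsilon_k/\Gamma_z(i)$.

- At nodes $3$ and $4$, the point $z(0)$ does not move.
- At node $1$, the point $z(0)$ moves to $z(3\alpha/4)$.
- At node $2$, the point $z(t)$ moves to $z(0)$ if $\alpha\varphi(t)=t$. Indeed, the last two coordinates of $z(t)+\alpha H(z(t),2)$ both equal $(t-\alpha\varphi(t))/\sqrt{2+4t^2}$, its coordinates sum to zero, and its inner product with $z(t)$ is positive.

Choose a smooth function $\gamma:U\to(0,\frac13)$ with

$$\gamma(z(t))=\frac{\varphi(t)}{3+t}\quad\big(0\le t\le\tfrac14\big),\qquad\gamma\big(z(\tfrac37)\big)=\tfrac73\,\varphi(\tfrac37)=\tfrac{63}{268}.$$

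The prescribed values lie in $(0,\frac14]$, so a partition of unity provides such a function. Note that $\gamma(z(0))=\frac14$.

Let the walk make the moves $1\to2$, $2\to3$ and $4\to3$ with probability one. From node $3$, let it move to $1$ with probability $2\gamma/(1-\gamma)\in(0,1)$, and to $4$ otherwise. This chain is irreducible and has cycles of lengths $2$ and $3$. Its stationary law satisfies $\Gamma_z(1)=\Gamma_z(2)=\gamma(z)$. Condition 3 holds by Section IV.

Start from $x_1=z(\frac37)$ and $Y_1=2$. Then $a_1\ne0$, $x_2=z(0)$ and $Y_2=3$. With positive probability, the walk stays in $\{3,4\}$ until time $12$. On this event, each later visit to node $1$, at a time $k$, moves the iterate from $z(0)$ to $z(t)$ with $t=3/k\le\frac14$. The next update is at node $2$, with

$$\alpha=\frac{3+t}{(k+1)\varphi(t)}=\frac t{\varphi(t)},$$

and it returns the iterate exactly to $z(0)$. Hence $x_k\to z(0)$. ■

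## VI. Conclusions and perspectives

After a Poisson correction and a scalar rescaling, the algorithm is a linear recursion, and it converges to $\pm w_2$ whenever the limit $\ell$ in (6) is nonzero. The original conditions do not guarantee this convergence. Condition 4 does, with no further restriction on the graph or the initial point. We do not claim that it is the weakest such condition, and we leave open whether it can be dropped for walks that do not depend on the iterate.
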